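# No Symmetric, Invariant and Monotone Strategy Distance Makes Counterfactual Causality in Games Tractable, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parreaux, Piribauer and Baier call a set $C$ of vertices a counterfactual cause for a memoryless strategy losing a reachability game if all closest strategies that avoid $C$ are winning. Their polynomial-time check for the prefix distance comes at a price: this distance ignores all changes made after the first deviation. This paper shows that the price cannot be avoided by a better choice of distance. We consider all distance functions that depend only on the arena, not on the target set, and that are symmetric, invariant under renaming vertices, and monotone. Monotone means that withdrawing changes never increases the distance, and decreases it whenever the plays are affected. For *every* such function and for either player, checking causes and computing a closest winning strategy are NP-hard under Turing reductions.

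Each of the three conditions is needed. In particular, an asymmetric measure satisfying the other two allows a polynomial-time check in all games. In acyclic games, all three conditions are compatible with a polynomial-time check. There, invariance and a stronger form of monotonicity imply $\Theta_2^p$-hardness. This covers the Hamming strategy distance and contradicts a polynomial-time claim of Parreaux et al., unless P = NP.

## 1 Introduction

When a controller fails against its environment, one would like to know which of its decisions are to blame. Following Stalnaker and Lewis [2, 3], a counterfactual answer examines the most similar controllers that stay away from a suspected cause and asks whether they succeed. Parreaux, Piribauer and Baier [1] formalized this for memoryless strategies in reachability games, with similarity given by a distance function. The distance function is a parameter of their definition, and they study the complexity of checking causes for several choices. We ask what the best choice can achieve.

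**The cost of ignoring unnecessary changes.** In games with cycles, the only distance shown to be tractable in [1] is the Hausdorff lifting $d^H_{\mathit{pref}}$ of the prefix metric. It records only how early two strategies can first deviate from each other.

**Example 1.** The safety player starts in $v_1$, where her strategy $\sigma$ moves to a vertex $c$ that leads to the target. She could move to $v_2$ instead. In $v_2$, the strategy $\sigma$ moves to a safe sink, and the only alternative is the target. To avoid $c$, she has to change her decision in $v_1$, and this change alone wins the game. However, the strategy that also changes the decision in $v_2$ has the same $d^H_{\mathit{pref}}$-distance to $\sigma$, and it loses. So $\{c\}$ is not a $d^H_{\mathit{pref}}$-counterfactual cause. ⌟

We call a distance *monotone* if it penalizes additional changes such as the one in $v_2$. Counting the changed vertices is one way to do so. One could also weight changes by their depth, by the number of plays they affect, or by any other structural feature, and combine the weights non-linearly. We show that none of these designs is tractable on all games, unless P = NP.

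**Contributions.** As in [1], the similarity of two strategies depends neither on the candidate cause nor on the target set. We make this assumption throughout.

- For every symmetric, invariant and monotone distance function, checking causes and computing a closest winning strategy are NP-hard under Turing reductions (Sec. 3). We assume no additivity, triangle inequality or computability.
- If symmetry, invariance, or the strict part of monotonicity is dropped, polynomial-time checking is possible in all games (Sec. 4.1).
- In acyclic games, there is an invariant and monotone metric with a polynomial-time check. Every invariant measure that grows strictly with the *set* of changed vertices is $\Theta_2^p$-hard there (Sec. 4.2).

Table 1 gives an overview.

| symmetric | invariant | monotone | games | checking causes |
|---|---|---|---|---|
| yes | yes | yes | all | NP-hard for every measure (Thm. 4) |
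| not required | yes | yes | all | in P for $D_{\mathit{late}}$ (Thm. 12) |
| yes | not required | yes | all | in P for $D_{\mathit{lex}}$ (Thm. 12) |
| yes | yes | non-strictly | all | in P for $d^H_{\mathit{pref}}$ [1] |
| yes | yes | yes | acyclic | in P for $D_{\mathit{ac}}$ (Thm. 13) |
| not required | yes | under inclusion | acyclic | $\Theta_2^p$-hard for every measure (Thm. 14) |

*Table 1: Complexity under each combination of conditions.*

**Related work.** The closest results concern single distance functions. Deciding whether a losing strategy can be repaired by changing at most $k$ decisions is NP-complete [1, Thm. 20]. Gaillard, Patrizi and Perelli [5] also prove this, by a reduction from vertex cover, and algorithms are developed in [5, 6]. Theorem 4 extends the hardness of optimal repair from this distance to all distances satisfying the three conditions. Eiter and Gottlob [7] classify the complexity of propositional counterfactuals for several specific notions of minimal change.

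Lewis doubted on philosophical grounds that similarity should be a symmetric measure [3, Sec. 2.4]. Theorems 4 and 12 supply a computational reason for this doubt. Our asymmetric measure borrows his preference for late divergence [4]. Axiomatic treatments exist for symmetric and asymmetric distances in belief revision [8], and for counterfactual explanations of classifiers [9].

The idea of deriving hardness from axioms goes back to the impracticality theorem of Bartholdi, Tovey and Trick [10]. Their axioms determine one voting rule, which is then shown to be hard. Our conditions leave most comparisons between strategies undetermined, so the reduction has to work without knowing what the distance prefers.

## 2 Preliminaries

*Arenas and games.* We fix a player $\Pi\in\{\mathsf{Reach},\mathsf{Safe}\}$. An *arena* $(V,v_{\mathsf i},\Delta,V_\Pi)$ is a finite directed graph $(V,\Delta)$ with an initial vertex $v_{\mathsf i}$ and a set $V_\Pi$ of non-terminal vertices controlled by $\Pi$. The opponent controls the other non-terminal vertices. A *play* is a maximal path from $v_{\mathsf i}$. A *game* is an arena with a set $V_{\mathit{Eff}}$ of terminal target vertices. $\mathsf{Reach}$ wins the plays ending in $V_{\mathit{Eff}}$, and $\mathsf{Safe}$ wins all other finite or infinite plays. For either player, we can thus specify a game by listing the terminal vertices at which $\Pi$ loses.

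*Strategies.* All strategies are memoryless deterministic strategies of $\Pi$, so they choose a successor for each $v\in V_\Pi$. A strategy $\tau$ *visits* $v$ if some $\tau$-play does. It *avoids* $C$ if it visits no vertex of $C$, and it is *winning* if $\Pi$ wins all $\tau$-plays. Two strategies have different plays iff they differ at a vertex visited by one of them. We write
$$\mathrm{diff}(\sigma,\tau)=\{v\in V_\Pi\mid\sigma(v)\ne\tau(v)\}.$$
A strategy $\tau$ lies *between* $\sigma$ and $\tau'$ if $\tau(v)\in\{\sigma(v),\tau'(v)\}$ for all $v$.

Given $\sigma$, *trimming* $\tau$ means resetting it to $\sigma$ at all vertices that $\tau$ does not visit. The result has the same plays as $\tau$ and lies between $\sigma$ and $\tau$. We call $\tau$ *trimmed* if trimming leaves it unchanged.

*Measures.* A *measure* $D$ assigns a value $D(\sigma,\tau)\in[0,\infty]$ to every pair of strategies in every arena, with $D(\sigma,\sigma)=0$. A strategy is *closest* in a set of strategies if it minimizes $D(\sigma,\cdot)$ on that set.

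**Definition 2** ([1, Def. 11]). A set $C\subseteq V\setminus V_{\mathit{Eff}}$ is a *$D$-counterfactual cause* for $\Pi$ losing with $\sigma$ if

1. some $\sigma$-play that $\Pi$ loses visits $C$,
2. some strategy avoids $C$, and
3. every closest strategy avoiding $C$ is winning.

The problem $\mathrm{Cause}(D,\Pi)$ is to decide this, given a game, $\sigma$ and $C$. Conditions 1 and 2 can be checked in polynomial time. The problem $\mathrm{Repair}(D,\Pi)$ is to compute a closest winning strategy, given a game that $\Pi$ can win and a losing strategy $\sigma$.

The class $\Theta_2^p$ consists of the problems solvable in polynomial time with logarithmically many NP queries.

## 3 A lower bound for all symmetric, invariant and monotone distances

In this section, we state the three conditions and prove the main theorem.

### 3.1 Definition

An automorphism of an arena is a graph automorphism that fixes $v_{\mathsf i}$ and preserves $V_\Pi$. It acts on strategies by $(g\sigma)(gv)=g(\sigma(v))$.

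**Definition 3.** A measure $D$ is

- *symmetric* if $D(\sigma,\tau)=D(\tau,\sigma)$;
- *invariant* if $D(g\sigma,g\tau)=D(\sigma,\tau)$ for every automorphism $g$ of the arena;
- *monotone* if $D(\sigma,\tau)\le D(\sigma,\tau')$ whenever $\tau$ lies between $\sigma$ and $\tau'$, with strict inequality if $\tau$ and $\tau'$ have different plays.

Symmetry is part of the definition of a distance function in [1]. The Hamming strategy distance $d^s_{\mathit{Hamm}}(\sigma,\tau)=|\mathrm{diff}(\sigma,\tau)|$ satisfies all three conditions. The distance $d^H_{\mathit{pref}}$ is a decreasing function of the length of a shortest $\sigma$-path from $v_{\mathsf i}$ to $\mathrm{diff}(\sigma,\tau)$. So it satisfies everything except the strict inequality.

**Theorem 4.** *Let $D$ be a symmetric, invariant and monotone measure, and let $\Pi$ be either player. Then $\mathrm{Cause}(D,\Pi)$ and $\mathrm{Repair}(D,\Pi)$ are NP-hard under polynomial-time Turing reductions.*

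The proof uses a small gadget in which the first deviation of $\tau$ from $\sigma$ can be postponed twice. The result is the original pair with the roles of $\sigma$ and $\tau$ exchanged. From copies of this gadget we build a polynomial-size family of pairs and consider a member that minimizes $D$. By symmetry, we may assume that many deviations of $\tau$ in this member can be postponed. We then encode an NP-hard problem so that its solutions reproduce the minimizer, while its non-solutions are strictly farther away.

### 3.2 A universal arena

Let $R$ be a finite set of *roots* and $W$ a finite set of *nodes*. The arena $\mathcal U(R,W)$ has $V_\Pi=R\uplus W$. Its initial vertex has an edge to every root. For every $v\in V_\Pi$ and every $S\subseteq W$ with $|S|\le2$, there are an opponent vertex $[v,S]$, a terminal vertex $t_{v,S}$, and edges
$$v\to[v,S],\qquad [v,S]\to t_{v,S},\qquad [v,S]\to w\quad(w\in S).$$
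A strategy thus assigns a set $S$ to every root and node. All permutations of $R$ and of $W$ induce automorphisms.

A *list system* $L$ assigns to each $v\in V_\Pi$ a non-empty collection $L(v)$ of such sets. Let $C_L=\{[v,S]\mid S\notin L(v)\}$. A strategy avoids $C_L$ iff it chooses from $L(v)$ at every $v$ that it visits. We call $L$ *acyclic* if the graph with edges $v\to w$ for $w\in S\in L(v)$ is acyclic. In that case, strategies avoiding $C_L$ have only finite plays.

**Lemma 5.** *Let $D$ be monotone. Let $\sigma$ be a strategy and $L$ an acyclic list system in $\mathcal U(R,W)$, with $\sigma(z)\notin L(z)$ for some root $z$. A trimmed closest strategy avoiding $C_L$ can be computed in polynomial time with an oracle for either $\mathrm{Cause}(D,\Pi)$ or $\mathrm{Repair}(D,\Pi)$.*

*Proof.* By monotonicity, trimming a closest strategy gives a closest strategy.

For the repair oracle, let $\Pi$ lose exactly at the terminals $t_{v,S}$ with $S\notin L(v)$. Then $\sigma$ is losing, and the winning strategies are those avoiding $C_L$. One query suffices.

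For the cause oracle, take $S\in L(v)$ and let $\Pi$ lose exactly at the terminals $t_{v,S}$ and $t_{z,\sigma(z)}$. Conditions 1 and 2 of Definition 2 hold for $C_L$. A strategy avoiding $C_L$ loses iff it visits $[v,S]$. Since $D$ does not depend on the targets, the oracle tells us whether some closest strategy visits $[v,S]$.

We now fix choices one at a time. Take an unfixed vertex $v$ that is a root or belongs to the set chosen at a fixed vertex. Every strategy avoiding the current $C_L$ visits $v$. So the oracle finds an $S$ such that some closest strategy visits $[v,S]$. Replace $L(v)$ by $\{S\}$, which preserves the minimal distance. When no such $v$ is left, all strategies avoiding $C_L$ have the same trimmed version, and we output it. ∎

### 3.3 A cycle of postponed changes

A *block* consists of eight nodes $a,p,p',c,b,q,q',d$. A *pattern* maps each of them to a node of the block, read as a singleton, or to $\bot$, read as the empty set. We use the following patterns. Stars mark the changes with respect to $s$.

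| | $a$ | $p$ | $p'$ | $c$ | $b$ | $q$ | $q'$ | $d$ |
|---|---|---|---|---|---|---|---|---|
| $s$ | $p$ | $c$ | $c$ | $b$ | $q$ | $d$ | $d$ | $\bot$ |
| $f_0$ | $p$ | $c$ | $c$ | $\bot^*$ | $(q')^*$ | $d$ | $d$ | $a^*$ |
| $f_1$ | $p$ | $c$ | $c$ | $b$ | $q$ | $\bot^*$ | $d$ | $\bot$ |
| $f_2$ | $(p')^*$ | $c$ | $c$ | $\bot^*$ | $q$ | $d$ | $d$ | $a^*$ |

For $i\in\{0,1\}$, the patterns $f_i$ and $f_{i+1}$ change disjoint sets of nodes. Let $h_i$ be the pattern that makes the changes of both. Put $e_0=q$ and $e_1=d$. If a block is entered at certain nodes, trimming a pattern resets to $s$ all nodes that are not reached from them.

**Lemma 6.** *The patterns $s,f_0,f_1,f_2,h_0,h_1$ are acyclic, and the following hold for $i\in\{0,1\}$.*

1. *Each $f_k$ is trimmed when entered at $b$, and $f_{i+1}$ is trimmed when entered at $e_i$. The $s$-path from $a$ contains every node changed by some $f_k$.*
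2. *Trimming $h_i$ gives $f_i$ if the block is entered only at $b$, gives $f_{i+1}$ if it is entered only at $e_i$, and gives $h_i$ if it is entered at both.*
3. *The pattern $f_{i+1}$ lies between $s$ and $h_i$. The paths of $f_{i+1}$ and $h_i$ from $b$ are different.*
4. *There is a permutation $g$ of the block that exchanges $a$ and $b$ and satisfies $gf_2=s$ and $gs=f_0$.*

*Proof.* The relevant maximal paths are:

| pattern | paths |
|---|---|
| $s$ | $a\,p\,c\,b\,q\,d$ |
| $f_0$ | $b\,q'\,d\,a\,p\,c$ |
| $f_1$ | $b\,q$ |
| $f_2$ | $b\,q\,d\,a\,p'\,c$ |
| $h_0$ | $b\,q'\,d\,a\,p\,c$ and $q$ |
| $h_1$ | $b\,q$ and $d\,a\,p'\,c$ |

Items 1–3 can be read off. Every edge follows the cyclic order $a,\{p,p'\},c,b,\{q,q'\},d$, and every pattern stops at $c$ or at $d$. So all patterns are acyclic.

For item 4, let $g$ exchange $a$ with $b$ and $c$ with $d$, and map $q\mapsto p\mapsto q'\mapsto p'\mapsto q$. It sends the path of $f_2$ to that of $s$, and the path of $s$ to that of $f_0$. It also permutes the edges $p\to c$, $p'\to c$, $q\to d$, $q'\to d$, which belong to all three patterns. These paths and edges determine the patterns. ∎

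### 3.4 A polynomial family of pairs of strategies

We assemble pairs $(\sigma,\tau)$ from disjoint *pieces*. A *slot* is a block on which $\sigma$ has pattern $s$, together with a root $z$ such that $\sigma(z)=\{a\}$ and $\tau(z)=\emptyset$. A *$\tau$-root* is a root at which $\sigma$ chooses $\emptyset$. There are nine basic types of pieces:

- $B$: one slot on which $\tau$ has pattern $s$.
- $A_i$ for $i\in\{0,1\}$: one slot on which $\tau$ has pattern $f_i$, and a $\tau$-root at which $\tau$ chooses $\{b\}$.
- $K_{i,j}$ for $i\in\{0,1\}$ and $j\in\{0,1,2\}$: two slots on which $\tau$ has pattern $f_{i+1}$, and a $\tau$-root at which $\tau$ chooses the two copies of $e_i$. In addition, $j$ of the two slots each have a $\tau$-root at which $\tau$ chooses that slot's $\{b\}$.

The *mirror* $\overline T$ of a type $T$ is obtained by exchanging $\sigma$ and $\tau$. This gives eighteen types. We will use two consequences of Lemma 6.

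- Define $A_2$ like $A_0$ and $A_1$, with pattern $f_2$. By item 4, a piece $A_2$ is a piece $\overline{A_0}$ up to renaming its nodes.
- By item 1, $\tau$ is trimmed on every piece, including the mirrored ones.

A *profile* $x$ assigns a number of copies to each of the eighteen types. Put
$$\ell(x)=\sum_{i,j}j\,x(K_{i,j}),\qquad \bar\ell(x)=\sum_{i,j}j\,x(\overline{K_{i,j}}),\qquad \Lambda(x)=\ell(x)+\bar\ell(x).$$
For $n\ge1$, a profile is *$n$-admissible* if

- **(P1)** $\sum_j x(K_{i,j})=\sum_j x(\overline{K_{i,j}})=3n$ for $i=0,1$;
- **(P2)** $x(B)=n+\ell(x)$ and $x(\overline B)=n+\bar\ell(x)$;
- **(P3)** $x(A_0)+x(A_1)+x(\overline{A_0})+x(\overline{A_1})=28n-\Lambda(x)$.

Counting the pieces in (P1), (P2) and (P3) in turn, such a profile uses
$$24n+(2n+\Lambda)+(28n-\Lambda)=54n\ \text{ blocks},$$
$$(36n+\Lambda)+(2n+\Lambda)+2(28n-\Lambda)=94n\ \text{ roots}.$$
So all $n$-admissible profiles are realized by pairs of strategies in the same arena $\mathcal U_n$, which has $94n$ roots and $432n$ nodes. There are polynomially many of them, and there is at least one.

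Two pairs with the same profile are related by an automorphism. For invariant $D$, we can therefore write $D(x)$ for their common value. Call an $n$-admissible profile *optimal* if it minimizes $D(x)$ and, subject to this, minimizes $\Lambda(x)$.

**Lemma 7.** *Let $D$ be symmetric and invariant. For every $n$, there are an optimal $n$-admissible profile $x$ and indices $i\in\{0,1\}$, $j\in\{0,1,2\}$ with $x(A_i)\ge n$ and $x(K_{i,j})\ge n$.*

*Proof.* Let $x$ be optimal. By (P1), $\Lambda(x)\le24n$, so one of the four counts in (P3) is at least $n$. Mirroring all pieces preserves admissibility and $\Lambda$. By symmetry, it also preserves $D$. We may hence assume $x(A_i)\ge n$ for some $i\in\{0,1\}$. Then (P1) provides $j$. ∎

This is the only use of symmetry.

### 3.5 Three selection problems

We have no control over the index $j$ in Lemma 7, so we need a hard problem for each of its values. An instance of $\mathrm{Sel}_j$ consists of the following.

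- A set of *places* is partitioned into pairs, called *options*. In each option, $j$ places are green and $2-j$ are red.
- Each of a set of *doubles* has a non-empty list of options. These lists partition the options.
- Each of a set of *singles* is green or red and has a non-empty list of places of its own colour. These lists are pairwise disjoint. The number of green singles is $j$ times the number of doubles.

A *selection* picks one entry from every list. A place is *covered* if it belongs to a picked option. A selection is *perfect* if every green single picks a covered place and no red single does. The problem asks whether a perfect selection exists.

**Lemma 8.** *$\mathrm{Sel}_0$, $\mathrm{Sel}_1$ and $\mathrm{Sel}_2$ are NP-hard.*

*Proof.* For $j=2$, we reduce from three-dimensional matching [11] on sets $X,Y,Z$ of equal size, where each element occurs in some triple. The doubles are the elements of $X$, and the green singles are those of $Y\uplus Z$. A triple is an option of its $X$-element. One of its places is in the list of its $Y$-element, and the other is in the list of its $Z$-element. A perfect selection exists iff one triple per element of $X$ can be picked so as to cover $Y$ and $Z$.

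For $j\le1$, we reduce from satisfiability of CNF formulas in which each literal occurs at most twice. This restriction is obtained by replacing the occurrences of each variable by copies joined in a cycle of implications [12].

For $j=0$, a variable is a double with two options, *true* and *false*.

For $j=1$, we use a gadget in the style of restricted matching [13]. A variable has two doubles and two green singles. Double $k\in\{1,2\}$ has the options $(k,1)$ and $(k,2)$, and the green place of $(k,l)$ is in the list of green single $l$. Both green singles can pick covered places iff the picked options are $(1,1),(2,2)$ or $(1,2),(2,1)$. We read these as *true* and *false*.

In both cases, each truth value of a variable covers two red places of its own. Assign distinct ones of these places to the literal occurrences that this value falsifies. A clause is a red single whose list consists of the places of its occurrences. It can pick an uncovered place iff the clause is satisfied. ∎

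### 3.6 The reduction

Let $I$ be an instance of $\mathrm{Sel}_j$ with $u\le n$ places, $k$ doubles and $m$ red singles. We assume $u\ge2k+m$, since otherwise there is no perfect selection. Let $i\in\{0,1\}$, and let $x$ be $n$-admissible with $x(A_i)\ge n$ and $x(K_{i,j})\ge n$.

Take a pair $(\sigma,\tau_x)$ with profile $x$. Declare the following pieces *active*:

- $k$ pieces of type $K_{i,j}$,
- $m$ pieces of type $A_i$,
- $u-2k-m$ pieces of type $B$, which exist by (P2).

The active pieces contain $u$ slots and $k+jk+m$ $\tau$-roots. Identify these slots with the places of $I$, and these $\tau$-roots with its doubles and singles. Define a list system $L$ as follows.

- A double may choose the two copies of $e_i$ in any one of its options.
- A single may choose the copy of $b$ in any one place of its list.
- A node in a green place must follow $f_{i+1}$. A node in a red place must follow $h_i$.
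- Every other root or node must follow $\tau_x$.

By Lemma 6, $L$ is acyclic. The root $z$ of an active slot has $\sigma(z)\notin L(z)$. So Lemma 5 applies.

The trimmed strategies avoiding $C_L$ correspond bijectively to the selections $\xi$ of $I$. We denote them by $\tau_\xi$.

**Lemma 9.** *Let $D$ be invariant and monotone. Suppose that $x$ is optimal and that $I$ has a perfect selection. If $\tau_\xi$ is a closest strategy avoiding $C_L$, then $\xi$ is perfect.*

*Proof.* Consider any selection $\xi$. Let $\alpha$ be the number of red singles on covered places, and $\beta$ the number of green singles on uncovered places. So $\xi$ is perfect iff $\alpha=\beta=0$.

On inactive pieces, $\tau_\xi$ equals $\tau_x$, since $\tau_x$ is trimmed. Each place is picked by at most one single. By items 1 and 2 of Lemma 6, the pattern of $\tau_\xi$ on a place is as follows.

| place | no single | green single | red single |
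|---|---|---|---|
| uncovered | $s$ | $f_{i+1}$ | $f_i$ |
| covered | $f_{i+1}$ | $f_{i+1}$ | $h_i$ |

Obtain $\tau'_\xi$ from $\tau_\xi$ by replacing $h_i$ with $f_{i+1}$ on the $\alpha$ places where it occurs. By item 3 of Lemma 6 and monotonicity,
$$D(\sigma,\tau'_\xi)\le D(\sigma,\tau_\xi),\quad\text{with strict inequality if }\alpha>0.\tag{1}$$

The pair $(\sigma,\tau'_\xi)$ again consists of pieces. Each double forms a piece $K_{i,j'}$ with its two covered places and the $j'$ singles on them. Each uncovered place, together with its single if it has one, forms a piece $B$, $A_i$ or $A_{i+1}$. Recall that $A_2$ is $\overline{A_0}$.

Let $y$ be the resulting profile. The sums in (P1) are the same as for $x$, and $\bar\ell(y)=\bar\ell(x)$. There are $jk+\alpha-\beta$ singles on covered places, so
$$\ell(y)=\ell(x)+\alpha-\beta.$$
There are $m-\alpha+\beta$ singles on uncovered places. Hence the left-hand side of (P3) changes by $\beta-\alpha$, and the number of pieces $B$ changes by $\alpha-\beta$. It follows that
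$$y\text{ is $n$-admissible and }\Lambda(y)=\Lambda(x)+\alpha-\beta.\tag{2}$$

If $\xi$ is perfect, the $jk$ green singles occupy all $jk$ covered green places, and the red singles form $m$ pieces $A_i$. Then $\tau'_\xi=\tau_\xi$ and $y=x$. As a perfect selection exists, some strategy avoiding $C_L$ has distance $D(x)$ from $\sigma$.

Now let $\tau_\xi$ be closest. By the optimality of $x$, (1) and (2),
$$D(x)\le D(y)=D(\sigma,\tau'_\xi)\le D(\sigma,\tau_\xi)\le D(x).$$
So equality holds throughout, and (1) gives $\alpha=0$. Since $D(y)=D(x)$, optimality also gives $\Lambda(y)\ge\Lambda(x)$. Then (2) gives $\beta=0$. ∎

*Proof of Theorem 4.* Given a formula $\varphi$, use Lemma 8 to compute instances $I_j$ of $\mathrm{Sel}_j$ for $j=0,1,2$, each of which has a perfect selection iff $\varphi$ is satisfiable. Reject if one of them violates $u\ge2k+m$. Let $n\ge1$ bound their numbers of places.

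Enumerate all triples $(x,i,j)$ such that $x$ is $n$-admissible, $x(A_i)\ge n$ and $x(K_{i,j})\ge n$. For each triple, construct $\sigma$ and $L$ from $I_j$, and compute a trimmed closest strategy $\tau_\xi$ by Lemma 5. Accept iff one of the selections $\xi$ obtained is perfect.

This takes polynomial time with either oracle, and the algorithm never evaluates $D$. If it accepts, $\varphi$ is satisfiable. Conversely, if $\varphi$ is satisfiable, the triple from Lemma 7 yields a perfect selection by Lemma 9. ∎

**Remark 10.** Strict monotonicity is used only in (1). There, the withdrawn changes include a copy of $b$ or $q$ that is visited by $\sigma$, $\tau_\xi$ and $\tau'_\xi$. So Theorem 4 still holds if strictness is required only when a change is withdrawn at a vertex visited by all three strategies.

## 4 Limits of the lower bound

We now show that Theorem 4 needs all three conditions and needs arenas with cycles, unless P = NP. Throughout, $N=|V|$.

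Suppose that some edges of $\Pi$ have been deleted, leaving her at least one edge at each reachable vertex. Then all strategies whose plays use only remaining edges are winning iff the remaining graph has no losing play. Indeed, a losing play can be shortened to a losing simple path or simple lasso, which is consistent with a memoryless strategy. This condition can be checked in polynomial time. We call it the *subgraph test*.

### 4.1 Dropping one condition

For $\lambda>0$, let $F_\tau(v)$ be the sum of $\lambda^{|\pi|}$ over all finite $\tau$-paths $\pi$ from $v_{\mathsf i}$ to $v$, where $|\pi|$ counts edges. Given $\sigma$ and positive weights $w(v)$, put
$$\Phi(\tau)=\sum_{v\in\mathrm{diff}(\sigma,\tau)}w(v)F_\tau(v).$$
This value depends only on the plays of $\tau$. It can be minimized by the standard method for discounted Markov decision processes [14].

**Lemma 11.** *Let $\lambda$ and the weights be rationals given in binary. If the arena is acyclic or $\lambda\le1/(2N)$, it is decidable in polynomial time whether all strategies minimizing $\Phi$ among those avoiding $C$ are winning.*

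*Proof.* Restrict the arena to the vertices from which $\Pi$ can avoid $C$. We may assume that these include $v_{\mathsf i}$. A strategy avoids $C$ iff its plays stay in this region. With $v'$ ranging over the remaining successors of $v$, consider the equations
$$\mathrm{val}(v)=\begin{cases}\min_{v'}\big(w(v)\,[v'\ne\sigma(v)]+\lambda\,\mathrm{val}(v')\big)&\text{if }v\in V_\Pi,\\[2pt] \lambda\sum_{v'}\mathrm{val}(v')&\text{otherwise.}\end{cases}$$
In an acyclic arena, they are solved by backward induction. If $\lambda\le1/(2N)$, the right-hand side is an order-preserving contraction in the maximum norm. Its fixed point is the greatest solution of the corresponding inequalities "$\le$", and linear programming finds it.

For an edge $(v,v')$ of $\Pi$, let $\mathrm{slack}(v,v')\ge0$ be the amount by which its term exceeds the minimum. Unrolling the equations along the paths of a strategy $\tau$ avoiding $C$ gives
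$$\Phi(\tau)=\mathrm{val}(v_{\mathsf i})+\sum_{v\in V_\Pi\text{ visited by }\tau}F_\tau(v)\,\mathrm{slack}(v,\tau(v)).$$
Here the remainder after $t$ steps is eventually zero in the acyclic case and $O(2^{-t})$ otherwise. So the minimizers are the strategies that use only edges of slack zero at the vertices they visit. Apply the subgraph test. ∎

Let $D_{\mathit{late}}(\sigma,\tau)$ be $\Phi(\tau)$ for $w=1$ and $\lambda=1/(4N^N)$. It counts the deviations along all $\tau$-plays, and earlier deviations weigh much more. Further, for a fixed enumeration $v_1,v_2,\dots$ of $V_\Pi$, let
$$D_{\mathit{lex}}(\sigma,\tau)=\sum_{v_k\in\mathrm{diff}(\sigma,\tau)}2^{-k}.$$

**Theorem 12.** *The measure $D_{\mathit{late}}$ is invariant and monotone. The measure $D_{\mathit{lex}}$ is symmetric and monotone. For both, causes can be checked in polynomial time in all games.*

*Proof.* The measure $D_{\mathit{late}}$ is invariant by definition, and Lemma 11 gives the algorithm. For monotonicity, write $D_{\mathit{late}}(\sigma,\tau)=\sum_t\lambda^t\nu_t(\tau)$. Here $\nu_t(\tau)\le N^t$ counts the $\tau$-paths of length $t$ from $v_{\mathsf i}$ that end in $\mathrm{diff}(\sigma,\tau)$.

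Let $\tau$ lie between $\sigma$ and $\tau'$. If $\tau$ and $\tau'$ have the same plays, their values agree. Otherwise, let $t<N$ be the length of a shortest $\tau$-path from $v_{\mathsf i}$ to $\mathrm{diff}(\tau,\tau')$. The two strategies have the same paths up to length $t$. So $\nu_r(\tau')=\nu_r(\tau)$ for $r<t$, and $\nu_t(\tau')\ge\nu_t(\tau)+1$. Therefore
$$D_{\mathit{late}}(\sigma,\tau')-D_{\mathit{late}}(\sigma,\tau)\ \ge\ \lambda^t-\sum_{r>t}(N\lambda)^r\ \ge\ \lambda^t-2(N\lambda)^{t+1}\ \ge\ \lambda^t/2.$$

The measure $D_{\mathit{lex}}$ is a weighted Hamming distance with positive weights, so it is symmetric and monotone. For $k=1,2,\dots$, delete all edges of $v_k$ except the one chosen by $\sigma$, provided that $\Pi$ can still avoid $C$ afterwards. Each weight exceeds the sum of all later ones. Hence the closest strategies are exactly the strategies avoiding $C$ in the resulting arena. Restrict it to the region from which $C$ can be avoided and apply the subgraph test. ∎

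If only the strict inequality in Definition 3 is dropped, $d^H_{\mathit{pref}}$ is a tractable example by [1, Thm. 12].

### 4.2 Acyclic games

In an acyclic arena, let the *height* $\mathrm{ht}(v)$ be the length of a longest path starting in $v$. Let $P_\tau(v)$ be the number of $\tau$-paths from $v_{\mathsf i}$ to $v$, or $1$ if there is none. So $1\le P_\tau(v)\le2^N$. Define
$$D_{\mathit{ac}}(\sigma,\tau)=\sum_{v\in\mathrm{diff}(\sigma,\tau)}8^{N\cdot\mathrm{ht}(v)}\,P_\sigma(v)\,P_\tau(v).$$

**Theorem 13.** *On acyclic arenas, $D_{\mathit{ac}}$ is symmetric, invariant and monotone, and $D_{\mathit{ac}}$-counterfactual causes can be checked in polynomial time.*

*Proof.* Symmetry and invariance hold by definition. Let $\tau\ne\tau'$, with $\tau$ between $\sigma$ and $\tau'$. Let $H$ be the greatest height of a vertex in $\mathrm{diff}(\tau,\tau')$. Then $P_\tau(v)=P_{\tau'}(v)$ whenever $\mathrm{ht}(v)\ge H$.

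So every term of height at least $H$ in $D_{\mathit{ac}}(\sigma,\tau)$ also occurs in $D_{\mathit{ac}}(\sigma,\tau')$. The latter sum has a further term of size at least $8^{NH}$. The terms of smaller height in the former sum total at most $N4^N8^{N(H-1)}<8^{NH}$. This proves monotonicity.

For the algorithm, take $\lambda=1$ and $w(v)=8^{N\cdot\mathrm{ht}(v)}P_\sigma(v)$. Then $D_{\mathit{ac}}(\sigma,\tau)\ge\Phi(\tau)$, with equality for trimmed $\tau$. Trimming preserves $\Phi$ and the plays. Among the strategies avoiding $C$, the minimizers of the two functions therefore have the same sets of plays, and Lemma 11 applies. ∎

Replacing each positive value $t$ of $D_{\mathit{ac}}$ by $1+t/(1+t)$ gives a metric with the same causes.

Theorem 13 does not survive a natural strengthening of monotonicity. Call $D$ *inclusion-monotone* if $\mathrm{diff}(\sigma,\tau)\subsetneq\mathrm{diff}(\sigma,\tau')$ implies $D(\sigma,\tau)<D(\sigma,\tau')$, whatever the new choices are. The following proof uses vertex covers, as [5] does for the Hamming distance.

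**Theorem 14.** *Let $D$ be invariant and inclusion-monotone on acyclic arenas, and let $\Pi$ be either player. Then $\mathrm{Cause}(D,\Pi)$ is $\Theta_2^p$-hard under many-one reductions, already in acyclic games. For $d^s_{\mathit{Hamm}}$, it is $\Theta_2^p$-complete both in acyclic and in arbitrary games.*

*Proof.* It is $\Theta_2^p$-complete to decide whether the vertex cover number of a graph $G_1$ is at most that of a graph $G_2$ [15]. Add isolated vertices so that both graphs have the same positive number of vertices. The question becomes whether their independence numbers satisfy $\iota_1\ge\iota_2$.

Let $H_1$ consist of two disjoint copies of $G_1$ and an isolated vertex $o$. Let $H_2$ consist of two disjoint copies of $G_2$. Form $H$ by joining every vertex of $H_1$ to every vertex of $H_2$. An independent set of $H$ lies within $H_1$ or within $H_2$, whose independence numbers are $2\iota_1+1$ and $2\iota_2$. So if $\iota_1\ge\iota_2$, no minimum vertex cover of $H$ contains $o$. Otherwise, all of them do.

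Let $R$ be the edge set and $W$ the vertex set of $H$. The arena has $V_\Pi=R\uplus W$ and, for all $z\in R$ and $v\in W$, the edges
$$v_{\mathsf i}\to z,\qquad z\to[z,v]\to v,\qquad v\to t_v,\qquad z\to c,\qquad v\to c,\qquad c\to t.$$
Player $\Pi$ loses exactly at $t$ and $t_o$. The strategy $\sigma$ always chooses $c$. The set $C$ consists of $c$ and all $[z,v]$ such that $v$ is not an endpoint of $z$. Conditions 1 and 2 of Definition 2 hold.

A strategy $\tau$ avoiding $C$ picks an endpoint of every edge. It has $\mathrm{diff}(\sigma,\tau)=R\cup X_\tau$, where $X_\tau\subseteq W$ contains all picked endpoints. So $X_\tau$ is a vertex cover, and every vertex cover arises in this way.

Every permutation of $W$ induces an automorphism of the arena that fixes $\sigma$. If $|X_\tau|<|X_{\tau'}|$, some such automorphism $g$ maps $X_\tau$ to a proper subset of $X_{\tau'}$. Then
$$D(\sigma,\tau)=D(\sigma,g\tau)<D(\sigma,\tau').$$
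Hence $X_\tau$ is a minimum vertex cover for every closest $\tau$, and it equals the set of picked endpoints. Such a strategy loses iff $o\in X_\tau$. So $C$ is a cause iff $\iota_1\ge\iota_2$.

For the upper bound for $d^s_{\mathit{Hamm}}$, find the least distance of a strategy avoiding $C$ by binary search with an NP oracle. One more query decides whether a losing strategy avoiding $C$ attains it. ∎

**Remark 15.** In [1, Thm. 13], checking $d^s_{\mathit{Hamm}}$-counterfactual causes in acyclic games is stated to be in P. By Theorem 14, this holds only if P = NP. The difficulty is that $d^s_{\mathit{Hamm}}$ charges a change once, however many branches of the game use it. Theorem 13 provides a tractable replacement.

## 5 Conclusion and Outlook

Unless P = NP, the polynomial-time check for the prefix distance cannot be extended to any symmetric, invariant and monotone distance defined on arenas. A tool that has to handle cycles and penalize unnecessary changes can give up symmetry instead. This is a mild loss, since Definition 2 only compares distances from the one given strategy, and $D_{\mathit{late}}$ then provides a polynomial-time check.

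We have not determined whether Theorem 4 holds under many-one reductions, or whether it extends to measures that may inspect the target set. The theorem also says nothing about non-monotone distances, such as the Hausdorff-inspired distance $d^*$ of [1].
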